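# Fine Spectral Decomposition of Fisher Information for Simple ReLU Networks: from the Semicircle Law to the Cauchy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix of a two-layer ReLU network with $m$ random hidden units is considered in a fixed input dimension $d\ge3$. Its leading eigenvalues are known to form clusters whose eigenfunctions are approximately spherical harmonics. We determine how a spherical harmonic of growing degree $k$ is distributed over the true eigenfunctions, down to the eigenvalue of index $m^{1-\kappa}$ for any $\kappa>0$. The answer is an explicit law with one parameter $\tau\asymp k^d/m$, which passes from the semicircle law to the Cauchy law as $\tau$ grows. We also locate individual eigenvalues. In particular, for $m^{1-1/d}\ll i\le m^{1-\kappa}$, the relative difference between the $i$th eigenvalue and its infinite-width value is $\bigl(\frac{\pi(d-1)}{d}\cot\frac{3\pi}{d+2}+o_p(1)\bigr)\frac im$.

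## 1 Introduction

We study the Fisher information matrix (FIM) of a bias-free two-layer ReLU network, far below the three leading eigenvalue clusters treated by Ho, Takeishi and Takeuchi [1] and in [2, 3].

The model is that of [1]. The input is $x\sim N(0,I_d)$. The hidden weight matrix $W\in\mathbb R^{d\times m}$ has independent $N(0,1/m)$ entries and is not trained. With $\sigma$ denoting the ReLU, the output is $f_v(x)=\sum_jv_j\sigma(x^\top W_{*j})$ plus standard Gaussian noise. The FIM of $v$ is then

$$J_{ij}=\mathbb E_x[\sigma(x^\top W_{*i})\,\sigma(x^\top W_{*j})].$$

To a spherical harmonic $Y$ of unit norm we attach a vector and a function:

$$v^Y_j=\frac{\|W_{*j}\|}{\sqrt d}\,Y\Bigl(\frac{W_{*j}}{\|W_{*j}\|}\Bigr),\qquad F_Y(x)=\frac{\|x\|}{\sqrt d}\,Y\Bigl(\frac{x}{\|x\|}\Bigr).$$

In degrees 0, 1 and 2, the vectors $v^Y$ are the approximate eigenvectors used in [1], where $f_{v^Y}$ is shown to converge to a multiple of $F_Y$. At infinite width, every even degree $k$ contributes an eigenvalue $\lambda_k$ of multiplicity $N_k$. A matrix of order $m$ has room for only finitely many such clusters, so this picture must break down somewhere. We therefore ask:

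*How is an approximate eigenvector $v^Y$ distributed over the true eigenvectors of $J$, and which functions replace the spherical harmonics further down the spectrum?*

As in [1], we fix $d\ge3$ and let $m\to\infty$. The answer is governed by one parameter and one equation for $\omega$:

$$\tau=\frac{k^2N_k}{4d(d+2)m},\qquad \omega+\tau\pi\cot\pi\omega=t.$$

There are three regimes.

| Degree | Eigenvalues near $\lambda_k$ | Eigenfunctions, on average |
|---|---|---|
| $1\ll k\ll m^{1/d}$ | a semicircular cluster | harmonics of degree $k$ |
| $k\asymp m^{1/d}$ | a periodic density whose gaps close at $\tau=1/\pi^2$ | explicit mixtures of nearby degrees |
| $k\gg m^{1/d}$ | displaced by $\tau\pi\cot\frac{3\pi}{d+2}+o_p(\tau)$ cluster spacings | degrees follow a Cauchy law of scale $2\pi\tau$ |

For a fixed degree, the fluctuation of a cluster falls under the limit theory of Koltchinskii and Giné [4]. For a growing index $i$, relative deviation bounds such as [5] concern the scale $\sqrt{i/m}$, which is much coarser than the scales above. Perturbation expansions [6] require the cluster to be well separated. When $k$ is fixed and $d\to\infty$ with $m\asymp d^k$, Marchenko–Pastur laws are known [7, 8]. The splitting of ReLU clusters under a deterministic change of the input measure is studied in [9]. To our knowledge, no limit law was known for growing degree in fixed dimension.

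Our formulas agree with what one would predict by treating the features as Gaussian and using the equation of Silverstein and Bai [10], the overlap formula of Ledoit and Péché [11], and Lawley's bias formula [12]. Extensions of that theory to dependent features [13, 14] assume that quadratic forms in a random feature vector concentrate. This assumption fails in fixed dimension (Section 3). We instead fix the feature vector and prove concentration over the remaining hidden units, using rotation invariance and Sogge's $L^6$ bound for spherical harmonics.

A similar combination of symmetry, matrix concentration and $L^p$ estimates was used for the Anderson model in [15]. The cotangent equation is familiar in physics as the self-consistent Born approximation for Landau levels [16]. We prove that it is asymptotically exact for $J$.

## 2 Preliminaries

### 2.1 Notations

The unit sphere $\mathbb S\subset\mathbb R^d$ carries the uniform probability measure. We write $\mathcal H_l$ for the spherical harmonics of degree $l$, $P_l$ for the projection onto them, and $Z_l(u,u')$ for its kernel. Their dimension $N_l=Z_l(u,u)\sim2l^{d-2}/(d-2)!$ is a polynomial in $l$.

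For functions, $f^\top g$ is the complex bilinear extension of the real inner product $\langle f,g\rangle$. The open upper half-plane is $\mathbb C^+$. Convergence in probability is denoted by $\xrightarrow{p}$ and $o_p$. Positive constants $c,C$ may change from line to line.

### 2.2 Fisher Information as an Operator on the Function Space

The map $Y\mapsto F_Y$ is an isometry from $L^2(\mathbb S)$ into $L^2(N(0,I_d))$, and we identify $Y$ with $F_Y$. Write $W_{*j}=\sqrt{d\xi_j/m}\,u_j$, where $u_j$ is uniform on $\mathbb S$ and $\xi_j\sim\chi^2_d/d$ is independent of it. Then $\mathbb E\xi_j=1$ and

$$s:=\mathbb E\xi_j^2=(d+2)/d.$$

The $j$th hidden unit is identified with $\sqrt{\xi_j/m}\,\phi_{u_j}$, where $\phi_u(u')=d\,\sigma(u^\top u')$. The Funk–Hecke expansion of the ReLU [17, Appendix D] is $\phi_u=\sum_la_lZ_l(u,\cdot)$, with $a_0>0$, $a_1=1/2$, $a_l=0$ for odd $l\ge3$, and

$$a_{l+2}=-\frac{l-1}{l+d+1}\,a_l\qquad(l\text{ even}).\tag{1}$$

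From now on, $l$ ranges over $\{0,1,2,4,6,\dots\}$, and operators act on the sum of these $\mathcal H_l$. Put $\lambda_l=a_l^2$, so that $\lambda_l\sim c\,l^{-d-2}$, and define

$$K_m=\frac1m\sum_{j=1}^m\xi_j\phi_{u_j}\phi_{u_j}^\top,\qquad K=\mathbb EK_m=\sum_l\lambda_lP_l.$$

Almost surely the units have distinct kink hyperplanes, so $J$ is positive definite. Let $\mu_1\ge\dots\ge\mu_m$ be its eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_m$. The $\mu_i$ are also the nonzero eigenvalues of $K_m$, and the corresponding orthonormal eigenfunctions are $e_i=f_{v_i}/\sqrt{\mu_i}$.

### 2.3 The Limiting Laws

For $\tau>0$, put $H(\omega)=\omega+\tau\pi\cot\pi\omega$ and $\gamma=\sqrt\tau+\tau$.

**Lemma 2.1.** *For $t\in\mathbb C^+$, the equation $H(\omega)=t$ has a unique solution $\omega_\tau(t)\in\mathbb C^+$. This solution extends continuously to $\mathbb R$. For real $t$, define*

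$$\rho_\tau(t)=\frac{\operatorname{Im}\omega_\tau(t)}{\pi\tau},\qquad\nu_\tau(dt)=\frac{\tau}{|\omega_\tau(t)|^2}\,\rho_\tau(t)\,dt.$$

1. *The measure $\nu_\tau$ is a probability measure, and $\int(t-t')^{-1}\nu_\tau(dt')=1/\omega_\tau(t)$ on $\mathbb C^+$. The function $\rho_\tau$ is even and is the sum of the integer translates of the density of $\nu_\tau$.*
2. *Let $r=\pi\sqrt\tau$. If $r>1$, then $\rho_\tau>0$ everywhere. If $r\le1$, then $\rho_\tau(t)>0$ exactly when $\operatorname{dist}(t,\mathbb Z)<(\arcsin r+r\sqrt{1-r^2})/\pi$.*
3. *The law of $t/\gamma$ under $\nu_\tau$ is weakly continuous in $\tau$. As $\tau\to0$, it tends to the semicircle law on $[-2,2]$. As $\tau\to\infty$, it tends to the Cauchy law with density $1/(t^2+\pi^2)$.*

## 3 Main Results

Fix $d\ge3$ and $\kappa>0$. Throughout, $k=k(m)$ is an even degree with

$$k\to\infty,\qquad k^{d-1}\le m^{1-\kappa}.$$

We put

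$$N=N_k,\qquad n_k=\sum_{l<k}N_l,\qquad\delta=\frac{2(d+2)}k,\qquad\tau=\frac{sN}{m\delta^2},\qquad\beta=\pi\cot\frac{3\pi}{d+2}.$$

By (1), neighboring clusters are about $\delta\lambda_k$ apart. We measure the position $t_i$ of an eigenvalue in this unit:

$$\mu_i=\lambda_k\bigl(1+\delta(\tau\beta+t_i)\bigr).$$

The parameter $\tau$ may tend to zero or to infinity. All proofs are given in the appendices.

**Theorem 3.1.** *For any deterministic choice of real unit vectors $Y\in\mathcal H_k$,*

$$\sup_I\Bigl|\sum_{i:\,t_i\in I}\langle F_Y,e_i\rangle^2-\nu_\tau(I)\Bigr|\xrightarrow{p}0,$$

*where $I$ ranges over all intervals. The same holds with $(v_i^\top v^Y)^2$ in place of $\langle F_Y,e_i\rangle^2$.*

**Remark:** The law of large numbers used in [1] does not reach this far. A variance computation gives $\mathbb E\|f_{v^Y}-a_kF_Y\|^2=((d+2)/2-\lambda_k)/m$, which is small compared with $\lambda_k$ only when $k\ll m^{1/(d+2)}$.

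**Theorem 3.2.** *For any real sequence $t=O(\gamma)$,*

$$\#\{i:t_i>t\}=n_k+N\Bigl(\frac12-\int_0^t\rho_\tau\Bigr)+o_p\bigl(N(1+\tau)\bigr).$$

Because this count starts from the top of the spectrum, it locates individual eigenvalues.

**Theorem 3.3.** *Let $n_k<i\le n_k+N$, so that $\lambda_k$ is the $i$th eigenvalue at infinite width. In (a) and (b), assume that $(i-n_k)/N\to\alpha\in(0,1)$.*

*(a) If $\tau\to0$, then $\sqrt{m/(sN)}\,(\mu_i/\lambda_k-1)$ converges in probability to the $(1-\alpha)$-quantile of the semicircle law on $[-2,2]$.*

*(b) If $\tau\to\tau_0\in(0,\infty)$, then $t_i$ converges in probability to the unique $t$ with $\int_0^t\rho_{\tau_0}=1/2-\alpha$.*

*(c) If $\tau\to\infty$, or equivalently $i\gg m^{1-1/d}$, then*

$$\frac mi\Bigl(\frac{\mu_i}{\lambda_k}-1\Bigr)\xrightarrow{p}\frac{\pi(d-1)}d\cot\frac{3\pi}{d+2}.$$

The last theorem describes the function space belonging to a window of eigenvalues.

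**Theorem 3.4.** *Let $I\subset[-C\gamma,C\gamma]$ be a deterministic interval with $\int_I\rho_\tau\ge c(1+\tau)$. Let $p_j$ be the average of $\|P_{k-2j}e_i\|^2$ over the indices with $t_i\in I$, with $p_j=0$ for $2j>k$. Then*

$$\sum_{j\in\mathbb Z}\Bigl|\,p_j-\frac1{\int_I\rho_\tau}\int_I\frac{\tau}{|\omega_\tau(t)-j|^2}\,\rho_\tau(t)\,dt\Bigr|\xrightarrow{p}0.$$

Thus eigenfunctions near position $t$ have, on average, the fraction $\tau/|\omega_\tau(t)-j|^2$ of their squared norm in degree $k-2j$. The integral in the numerator equals $\nu_\tau(I-j)$, so Lemma 2.1(3) gives the two extreme cases. If $\tau\to0$, then $p_0\xrightarrow{p}1$. If $\tau\to\infty$, then $j/\tau$ is asymptotically a uniform point of $I/\tau$ plus an independent Cauchy variable of scale $\pi$.

**Remark:** To see that quadratic forms do not concentrate here, let $A$ be multiplication by the square of the first coordinate on $\mathbb S$. Under the probability density $Z_k(u,u')^2/N$ in $u'$, the mean of $(u^\top u')^2$ tends to $1/2$, by the three-term recurrence for Gegenbauer polynomials. Hence, if $u$ has first coordinate $a$,

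$$\frac1N\bigl\langle Z_k(u,\cdot),AZ_k(u,\cdot)\bigr\rangle\to\frac{a^2}2+\frac{1-a^2}{2(d-1)}.$$

This limit depends on $u$ for every $d\ge3$.

## 4 Conclusion and Discussion

The correspondence between clusters and spherical harmonics found in [1] continues, in the sense of Theorem 3.4, as long as $k\ll m^{1/d}$. By Lemma 2.1(2), the gaps in the limiting density close at

$$k_*\sim\Bigl(\frac{2d(d+2)(d-2)!}{\pi^2}\,m\Bigr)^{1/d}.$$

For $d=3$ and $m=10^5$, this expression is about 67. Only $O(m^{1-1/d})$ eigenvalues lie above that point, so the correspondence ends long before the network runs out of parameters.

Below that point, the degrees mix and the eigenvalues acquire a deterministic relative bias on the scale $i/m$. Its coefficient is negative for $d=3$, zero for $d=4$, and positive for $d\ge5$.

## 5 Limitations

First, our results are asymptotic with $d$ fixed, and we report no simulations. They do not cover indices of order $m$, the case $d=2$, or distributions without rotation invariance.

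Second, the error in Theorem 3.2 allows $o(N)$ eigenvalues inside a gap of $\rho_\tau$. When $\tau\to\infty$, the theorem resolves the scale $\tau$ rather than a single cluster spacing.

Finally, Theorem 3.4 concerns averages over a window. We do not prove that every individual eigenfunction has the stated distribution of degrees.

## References

1. K. L. K. Ho, Y. Takeishi, J. Takeuchi. Approximating simple ReLU networks based on spectral decomposition of Fisher information. arXiv:2505.17907.
2. Y. Takeishi, M. Iida, J. Takeuchi. Approximate spectral decomposition of Fisher information matrix for simple ReLU networks. *Neural Networks*, 2023.
3. J. Takeuchi et al. Neural tangent kernels and Fisher information matrices for simple ReLU networks with random hidden weights. arXiv:2507.18555.
4. V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.
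5. D. Barzilai, O. Shamir. Simple relative deviation bounds for covariance and Gram matrices. Preprint, 2024.
6. M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 2023.
7. Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
8. T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
9. Y. Zhao, Y. Zhao, C. Zhou, S. Zang. Intermediate coverings, random images, and projections. arXiv:2610.11680.
10. J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
11. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.
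12. D. Lawley. Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika*, 1956.
13. Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.
14. T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
15. A. Black, R. Drogin, F. Hernández. Self-consistent equations and quantum diffusion for the Anderson model. Preprint, 2025.
16. T. Ando, A. Fowler, F. Stern. Electronic properties of two-dimensional systems. *Rev. Mod. Phys.*, 1982.
17. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
18. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
19. Å. Pleijel. On a theorem by P. Malliavin. *Israel J. Math.*, 1963.
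20. C. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.*, 1988.
21. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

# Appendix

## A Proof of Lemma 2.1

We adapt the argument of Biane [18]. The partial fraction expansion of the cotangent gives

$$\operatorname{Im}H(\omega)=\operatorname{Im}\omega\,\Bigl(1-\tau\sum_{j\in\mathbb Z}|\omega-j|^{-2}\Bigr).\tag{2}$$

On the vertical half-line above $a\in\mathbb R$, the sum decreases strictly from $\pi^2/\sin^2\pi a$ to zero. Hence $\Omega=\{\omega\in\mathbb C^+:H(\omega)\in\mathbb C^+\}$ is the region above a continuous periodic graph. The graph meets $\mathbb R$ exactly where $|\sin\pi a|\ge r$. On $\overline\Omega$ we have $\operatorname{dist}(\omega,\mathbb Z)\ge\sqrt\tau$, so

$$\tau|\pi\cot\pi\omega|\le C\gamma\qquad(\omega\in\overline\Omega),\tag{3}$$

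with an absolute constant.

The function $H$ is continuous on $\overline\Omega$, is real on its boundary, and differs from the identity by a bounded function. Thus $H:\Omega\to\mathbb C^+$ is proper, and hence onto. It is injective because the self-map $\omega\mapsto t-\tau\pi\cot\pi\omega$ of $\mathbb C^+$ has at most one fixed point, by the Schwarz lemma. Carathéodory's theorem extends the inverse $\omega_\tau$ to a homeomorphism of the closures. Uniqueness gives $\omega_\tau(t-j)=\omega_\tau(t)-j$ and $\omega_\tau(-\bar t)=-\overline{\omega_\tau(t)}$.

Since $\omega_\tau(t)-t$ is bounded, Nevanlinna's representation shows that $1/\omega_\tau$ is the Cauchy transform of a probability measure. This transform is bounded and continuous, so Stieltjes inversion identifies the measure as $\nu_\tau$. Where $\rho_\tau>0$, equation (2) gives $\sum_j\tau|\omega_\tau-j|^{-2}=1$. This proves part 1.

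The zero set of $\rho_\tau$ is the image under $H$ of $\{a:|\sin\pi a|\ge r\}$. On each component of this set $H$ is increasing, and evaluating it at the endpoints proves part 2.

Next we record a stability property, uniform in $\tau$. For $\omega,t\in\mathbb C^+$,

$$|H(\omega)-t|=o(\operatorname{Im}t)\quad\Longrightarrow\quad\omega\in\Omega,\quad|\omega-\omega_\tau(t)|=o(\operatorname{Im}\omega_\tau(t)).\tag{4}$$

Indeed, $\omega=\omega_\tau(H(\omega))$, and $\omega_\tau$ does not increase hyperbolic distance.

Continuity in $\tau$ follows from (4). For the two limits, fix $t\in\mathbb C^+$. If $\tau\to0$, let $\omega_*\in\mathbb C^+$ solve $\omega_*+1/\omega_*=t$. If $\tau\to\infty$, let $\omega_*=t+\mathrm i\pi$. In both cases $H(\gamma\omega_*)=\gamma(t+o(1))$, so (4) gives $\gamma/\omega_\tau(\gamma t)\to1/\omega_*$. These are the Cauchy transforms of the two stated laws. ∎

## B Proof of Theorem 3.1

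Put $h=\delta\gamma$ and $\varepsilon=(1/k+h)^{1/4}$. Our assumptions give

$$h\asymp\sqrt{N/m}+Nk/m\le Cm^{-\kappa/2},\qquad mh^2\asymp N(1+\tau),\qquad h\le\varepsilon\le k^{-c}.\tag{5}$$

We write $A\lesssim B$ for $A\le C(\log k)^CB$. In particular, $A\lesssim\varepsilon$ implies $A\to0$.

Fix $c_0>0$, on which constants may depend, and let

$$\mathcal D=\{z:\ \lambda_k/2\le|z|\le2\lambda_k,\quad c_0h\le\theta\le\pi\},\qquad\theta=\arg z.$$

Let $G=(K_m-z)^{-1}$. Let $G^-$ be the resolvent after one summand, with parameters $(\xi,u)$, is deleted from $K_m$. Define

$$Q=\frac{\phi_u^\top G^-\phi_u}m,\qquad q=\mathbb EQ,\qquad b=1-sq,\qquad\zeta=\frac zb,\qquad\Phi(\zeta)=\sum_l\frac{N_l\lambda_l}{\lambda_l-\zeta}.$$

The next two lemmas are proved in Appendices E and F.

**Lemma B.1.** *The following hold uniformly in $z\in\mathcal D$, for each fixed $p<\infty$.*

*(a) $\|Q\|_{L^p}\lesssim h$, $\ \|Q-q\|_{L^2}\lesssim\varepsilon h$, $\ \|(1+\xi Q)^{-1}\|_{L^p}\le C$, and $\theta\le\arg\zeta\le\theta+o(1)$.*

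*(b) For real unit $Y\in\mathcal H_k$, $\ \|b(\lambda_k-\zeta)Y^\top GY-1\|_{L^2}\lesssim\varepsilon$.*

*(c) $|mbq-\Phi(\zeta)|+|\mathbb E\operatorname{tr}(K_mG)-\Phi(\zeta)|\lesssim\varepsilon\,[Nh(\theta^{-2}+k\theta^{-1})+mh^2]$.*

**Lemma B.2.** *Uniformly in $\omega\in\mathbb C^+$ with $|\omega|\lesssim\operatorname{Im}\omega$ and $|\omega|\le k^{1-c}$,*

$$\frac\delta N\,\Phi\bigl(\lambda_k(1+\delta\omega)\bigr)=-\pi\cot\pi\omega-\beta+o(1).$$

Take $z=\lambda_k(1+\delta(\tau\beta+t))$ with $|t|\le C\gamma$ and $\operatorname{Im}t\ge c\gamma$. Then $\theta\asymp h$. Define $\omega$ by $\zeta=\lambda_k(1+\delta\omega)$. Lemma B.1(a) gives $|\omega|\lesssim\gamma$ and $\operatorname{Im}\omega\ge c\gamma$. Since $\gamma\asymp kh$, Lemma B.2 applies. The error in Lemma B.1(c) is $\lesssim\varepsilon mh$, so

$$sq/\delta=-\tau(\pi\cot\pi\omega+\beta)+o(\gamma).\tag{6}$$

Substituting into $z=\zeta(1-sq)$, and then using (3) and (4), we obtain

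$$H(\omega)=t+o(\gamma),\qquad\omega\in\Omega,\qquad\omega=\omega_\tau(t)+o(\gamma).\tag{7}$$

The kernel of $K_m$ contributes at most $1/|z|$ to $|Y^\top GY|$. Hence Lemma B.1(b) yields

$$\gamma\sum_i\frac{\langle Y,e_i\rangle^2}{t-t_i}=-h\lambda_kY^\top GY+O(h)=\frac\gamma{\omega_\tau(t)}+o_p(1).$$

It suffices to consider subsequences along which $\tau$ converges in $[0,\infty]$. After rescaling by $\gamma$, Lemma 2.1(3) and the continuity theorem for Cauchy transforms show that both measures in the theorem converge to the same probability law, the random one in probability. This law has no atoms, so the convergence is uniform over intervals.

Finally, $\langle Y,\phi_u\rangle=a_kY(u)$ gives

$$(v_i^\top v^Y)^2=(\mu_i/\lambda_k)\langle Y,e_i\rangle^2.$$

The factor $\mu_i/\lambda_k$ tends to 1 uniformly for $t_i=O(\gamma)$. The total mass $\|v^Y\|^2=m^{-1}\sum_j\xi_jY(u_j)^2$ has mean 1 and variance at most $sN/m$, because $Y^2\le N$. The second assertion follows. ∎

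## C Proof of Theorem 3.2

Let $t_0=O(\gamma)$ be real, and put $\mu_*=\lambda_k(1+\delta(\tau\beta+t_0))$. Fix $\eta\in(0,1)$, and define $z$ by

$$1/z=1/\mu_*-\mathrm i\eta h/\lambda_k.$$

Then (6) and (7) hold with $t=t_0+\mathrm i\eta\gamma+o(\gamma)$. Using principal logarithms, set

$$\mathcal L(z)=\sum_i\log(1-\mu_i/z),\qquad\mathcal L_\infty(\zeta)=\sum_lN_l\log(1-\lambda_l/\zeta).$$

**Step 1: Reduction to $\mathbb E\operatorname{Im}\mathcal L$.** We use a form of Pleijel's inequality [19]. The angle $\alpha_i=\arg(1-\mu_i/z)\in(0,\pi)$ exceeds $\pi/2$ exactly when $t_i>t_0$. It satisfies

$$e^{-\mathrm i\alpha_i}\sin\alpha_i=-\frac{\eta hz}{\lambda_k}\cdot\frac{\mu_i}{\mu_i-z}.$$

For $\alpha\in(0,\pi)$,

$$|\alpha-\pi\mathbf 1\{\alpha>\pi/2\}-\sin\alpha\cos\alpha|\le\pi\sin^2\alpha.$$

This follows from $\alpha-\sin\alpha\cos\alpha=\int_0^\alpha2\sin^2$ and reflection about $\pi/2$. Summing over $i$ gives

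$$|\operatorname{Im}\mathcal L(z)-\pi\#\{i:t_i>t_0\}|\le2(1+\pi)\,\eta h\,|\operatorname{tr}(K_mG)|.\tag{8}$$

By the Sherman–Morrison formula, $\operatorname{tr}(K_mG)$ is a sum of $m$ terms distributed as $\xi Q/(1+\xi Q)$. Its mean absolute value is therefore at most $m(|q|+o(h))$, by Lemma B.1(a). By (3), (5) and (6), the right side of (8) has mean at most $(C\eta+o(1))N(1+\tau)$, where $C$ does not depend on $\eta$.

Deleting one unit changes $\operatorname{Im}\mathcal L$ by $\arg(1+\xi Q)$, which is at most $C\xi|Q|$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{Im}\mathcal L)\lesssim mh^2$. Since $N\ge k$, we conclude that

$$\operatorname{Im}\mathcal L=\mathbb E\operatorname{Im}\mathcal L+o_p(N(1+\tau)).$$

**Step 2: Integration from the negative axis.** The function $\Delta=\mathbb E\mathcal L-\mathcal L_\infty(\zeta)-msq^2/2$ is analytic in $z$ near $\mathcal D$ and is real when $\theta=\pi$. Differentiation gives

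$$z\Delta'=\bigl(\Phi(\zeta)-\mathbb E\operatorname{tr}(K_mG)\bigr)+\frac{szq'}b\bigl(\Phi(\zeta)-mbq\bigr).$$

Along the arc from $-|z|$ to $z$, Cauchy's estimate gives $|zq'|\lesssim h/\theta\le C$. Here we use Lemma B.1(a) with a smaller $c_0$, together with $q(\bar z)=\overline{q(z)}$. Integrating Lemma B.1(c) along the arc, we get

$$|\operatorname{Im}\Delta(z)|\lesssim\varepsilon N\bigl(1+\tau+\gamma\log(1/h)\bigr)\lesssim\varepsilon N(1+\tau).$$

The last inequality uses $h=\delta\gamma$ and $\gamma\log(1/\gamma)\le1$.

**Step 3: Evaluation.** By (7), the segment from $0$ to $\omega$ lies in a fixed sector of $\mathbb C^+$ and has length $O(\gamma)$. Along it, Lemma B.2 gives

$$\frac d{d\omega}\mathcal L_\infty\bigl(\lambda_k(1+\delta\omega)\bigr)=-\frac{\delta\Phi}{1+\delta\omega}=N(\pi\cot\pi\omega+\beta+o(1)).$$

As the segment approaches $0$, $\operatorname{Im}\mathcal L_\infty$ tends to $\pi n_k+N\arg\omega$. Choose the branch of $\log\sin\pi\omega$ on $\mathbb C^+$ whose imaginary part is $\pi/2$ on the imaginary axis. Then

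$$\operatorname{Im}\mathcal L_\infty(\zeta)=\pi n_k+N\operatorname{Im}(\log\sin\pi\omega+\beta\omega)+o(N\gamma).$$

Also, (3) and (6) give $msq^2=N\tau(\pi\cot\pi\omega+\beta)^2+o(N(1+\tau))$.

Define $\Psi=\log\sin\pi\omega_\tau+\frac\tau2(\pi\cot\pi\omega_\tau)^2$. Combining the last two formulas with Step 2,

$$\mathbb E\operatorname{Im}\mathcal L(z)=\pi n_k+N\operatorname{Im}\bigl[\Psi(H(\omega))+\beta H(\omega)\bigr]+o(N(1+\tau)).$$

We have $\Psi'=\pi\cot\pi\omega_\tau$, so $\operatorname{Im}\Psi'=-\pi\rho_\tau$ on $\mathbb R$. Moreover, $\operatorname{Im}\Psi=\pi/2$ on the imaginary axis. Therefore

$$\operatorname{Im}\Psi(t_0)=\pi\Bigl(\frac12-\int_0^{t_0}\rho_\tau\Bigr).$$

By (3), $|\Psi'|\le C\gamma/\tau$. Replacing $H(\omega)$ by $t_0$ thus costs at most $(C\eta+o(1))N(1+\tau)$, again with $C$ independent of $\eta$. Combine this with Step 1, and let first $m\to\infty$ and then $\eta\to0$. ∎

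## D Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Note that $t_i>t$ exactly when the count in Theorem 3.2 is at least $i$. By Lemma 2.1, $\rho_\tau$ is the periodization of $\nu_\tau$.

In case (a), $\int_0^{a\sqrt\tau}\rho_\tau$ therefore tends to the semicircle integral from $0$ to $a$, while $\tau\beta=o(\sqrt\tau)$ and $\delta\sqrt\tau=\sqrt{sN/m}$. In case (b), $\int_0^t\rho_\tau\to\int_0^t\rho_{\tau_0}$. Both limits are strictly increasing wherever their value lies in $(-1/2,1/2)$. Applying Theorem 3.2 on either side of the claimed limit proves (a) and (b).

In case (c), periodicity gives $\int_0^t\rho_\tau=t+O(1)$. Taking $t=\pm a\tau$ for arbitrarily small $a>0$ shows that $t_i=o_p(\tau)$. Since $i\sim n_k\sim kN/(2(d-1))$, we have

$$\delta\tau=\frac{kN}{2dm}\sim\frac{d-1}d\cdot\frac im,$$

which proves (c). ∎

**Theorem 3.4.** Fix a large $A$, and let $l=k-2j$ with $|j|\le A\gamma$. The values of $N$ and $\tau$ at degree $l$ are $1+o(1)$ times those at degree $k$. By (1), a position $t=O(\gamma)$ relative to degree $k$ becomes $t-j+o(\gamma)$ relative to degree $l$.

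Theorem 3.1 holds for every sequence of admissible degrees and harmonics, and its errors are bounded. It therefore holds in $L^1$, uniformly in these $l$ and in $Y$. Summing over an orthonormal basis of $\mathcal H_l$ and using Lemma 2.1(3), we get

$$\mathbb E\Bigl|\sum_{t_i\in I}\|P_le_i\|^2-N\nu_\tau(I-j)\Bigr|=o(N).$$

There are $O(1+\tau)$ such $j$, and Theorem 3.2 gives $\#\{i:t_i\in I\}=(1+o_p(1))N\int_I\rho_\tau$. Thus the terms with $|j|\le A\gamma$ contribute $o_p(1)$ to the sum in the theorem.

Both families of weights sum to 1. Since $|\omega_\tau|\le C\gamma$ on $I$, the deterministic weights with $|j|>A\gamma$ sum to at most $C\tau/(A\gamma)\le C/A$. Letting $A\to\infty$ completes the proof. ∎

## E Computation of resolvent expectations

In this section, we prove Lemma B.1.

**Step 1: Weighted features.** Put

$$D=|K-z|^{1/2},\qquad\psi_u=D^{-1}\phi_u,\qquad r_l=\frac{\lambda_l}{|\lambda_l-z|}.$$

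Then $R:=\mathbb E_u\psi_u\psi_u^\top=\sum_lr_lP_l$ and $\|P_l\psi_u\|^2=N_lr_l$. For $\lambda\ge0$,

$$|\lambda-z|\asymp\bigl|\lambda-|z|\bigr|+\theta|z|,\qquad\frac{\lambda+|z|}{|\lambda-z|}\le\frac C\theta.\tag{9}$$

Let $k'\asymp k$ be a degree whose eigenvalue is nearest to $|z|$. By (1) and (9), $r_l\le C/(\theta+|l-k'|/k)$ for $l\le2k'$, and $r_l\le C(k/l)^{d+2}$ for $l>2k'$. Consequently,

$$\sum_l(1+l)^ar_l\le Ck^a(\theta^{-1}+k\log k)\qquad(0\le a\le d-2).$$

In particular,

$$S:=\|\psi_u\|^2\le CN(\theta^{-1}+k\log k)\le Cmh\log k.\tag{10}$$

Since $\|R\|\ge r_0\ge1/2$, the same bounds give $\operatorname{tr}R/\|R\|\le Ck^{d-1}$.

Sogge's theorem [20] states that, for $f\in\mathcal H_l$ and $p\ge2d/(d-2)$,

$$\|f\|_{L^p(\mathbb S)}\le C(1+l)^{(d-1)(1/2-1/p)-1/2}\|f\|.$$

We take $p=6$, which is allowed because $d\ge3$. For any unit vector $f$, we have $\psi_u^\top f=\sum_l\pm\sqrt{r_l}\,(P_lf)(u)$. The triangle and Cauchy–Schwarz inequalities give

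$$(\mathbb E_u|\psi_u^\top f|^6)^{1/3}\le C\sum_l(1+l)^{(2d-5)/3}r_l\lesssim k^{(2d-5)/3}(\theta^{-1}+k).$$

A fourth moment is at most the geometric mean of the second and sixth moments. Hence

$$\mathbb E_u|\psi_u^\top f|^2\le\frac C\theta,\qquad\mathbb E_u|\psi_u^\top f|^4\lesssim mh\Bigl(\frac1{k\theta^2}+\frac1\theta\Bigr)^{1/2}\le Cm\varepsilon^2.\tag{11}$$

**Step 2: An a priori bound.** Let $\widetilde K$ be $K_m$ with at most two summands deleted, and put $\widetilde G=(\widetilde K-z)^{-1}$ and $\widetilde M=D\widetilde GD$. By (9), $\|\widetilde M\|\le m^C$ always. We claim that, for every fixed $p$,

$$\mathbb E\|\widetilde M\|^p\lesssim1.\tag{12}$$

We use the matrix Bernstein inequality [21, Theorem 7.7.1]. If $A_j$ are independent, centered and Hermitian, with $\|A_j\|\le L$ and $\sum\mathbb EA_j^2\preceq V$, then for $a\ge\|V\|^{1/2}+L/3$,

$$\mathbb P\Bigl(\Bigl\|\sum A_j\Bigr\|>a\Bigr)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Bigl(-\frac{a^2/2}{\|V\|+La/3}\Bigr).$$

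It applies to our operators by compressing to finitely many degrees and taking a limit.

Let $z_1=|z|e^{\mathrm i\theta_1}\in\mathcal D$, and mark objects evaluated at $z_1$ by the subscript 1. Put $B=D_1^{-1}(\widetilde K-K)D_1^{-1}$. Call a quantity *negligible* if it is $O(m^{-A})$ for every $A$.

Replacing each $\xi_j$ by $\xi_j\mathbf 1\{\xi_j\le\log^2m\}$ changes $B$ only with negligible probability. After this replacement, $\|\mathbb EB\|\le C/(mh)=o(1)$. The centered summands have norm at most $CS_1\log^2m/m\le m^{-c}$. We may take $V=sS_1R_1/m$, for which $\|V\|\le Ch\log k/\theta_1$. With $a=1/4$, we obtain

$$\mathbb P(\|B\|>1/2)\le Ck^{d-1}\exp\Bigl(-\frac{c\,\theta_1}{h\log k}\Bigr)+\text{negligible}.\tag{13}$$

If the condition on $a$ fails, then $\theta_1\le Ch\log k$ and (13) is trivial.

The operator $D_1^{-1}(K-z_1)D_1^{-1}$ is unitary, so $\|B\|\le1/2$ implies $\|\widetilde M_1\|\le2$. For $\theta\ge1$, the choice $z_1=z$ proves (12).

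For $\theta<1$, take $\theta_1=\min(\Lambda\theta,1)$ with $\Lambda\ge1$. We have

$$\widetilde G=\widetilde G_1+(z-z_1)\,\widetilde G_1^*\,[(\widetilde K-\bar z_1)\widetilde G]\,\widetilde G_1.$$

The bracket has norm at most $C\Lambda$, by (9). Moreover,

$$|z-z_1|\le C\operatorname{Im}z_1,\qquad\operatorname{Im}z_1\,\|\widetilde G_1D_1\|^2=\|\operatorname{Im}\widetilde M_1\|,\qquad\|DD_1^{-1}\|\le1.$$

Thus $\|B\|\le1/2$ implies $\|\widetilde M\|\le C\Lambda$. By (13),

$$\mathbb P(\|\widetilde M\|>C\Lambda)\le Ck^{d-1}e^{-c\Lambda/\log k}+\text{negligible},$$

uniformly in $\Lambda\ge1$. Integrating up to $m^C$ proves (12).

**Step 3: Concentration for fixed vectors.** Write $M=DGD$, $M^-=DG^-D$ and $\psi=\psi_u$. Then $|Q|\le\|M^-\|S/m$, so $\|Q\|_{L^p}\lesssim h$. The Sherman–Morrison formula gives

$$M-M^-=-\frac{\xi\,M^-\psi\psi^\top M^-}{m(1+\xi Q)},\qquad\frac1{1+\xi Q}=1-\frac\xi m\psi^\top M\psi.\tag{14}$$

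Hence

$$|1+\xi Q|^{-1}\le\Xi:=2+\xi m^C\,\mathbf 1\{\xi\|M^-\|S>m/2\}.$$

By (5), (10), (12) and Markov's inequality, the event in this indicator has negligible probability. So every moment of $\Xi$ is bounded. The triple $(\xi,M^-,\Xi)$ is independent of $u$.

Let $f,g$ be deterministic unit vectors. We apply the Efron–Stein inequality and (14), integrating over $u$ first by Cauchy–Schwarz and (11):

$$\operatorname{Var}(f^\top Mg)\le\frac1m\mathbb E\bigl[\xi^2\Xi^2|\psi^\top M^-f|^2|\psi^\top M^-g|^2\bigr]\lesssim\varepsilon^2\,\mathbb E\bigl[\xi^2\Xi^2\|M^-\|^4\bigr]\lesssim\varepsilon^2.\tag{15}$$

Deleting a second unit proves the same bound for $f^\top M^-g$.

By rotation invariance, the conditional law of $Q$ given $u$ does not depend on $u$. We may therefore fix $u$ and take $f=g=\psi/\sqrt S$. This gives $\|Q-q\|_{L^2}\lesssim\varepsilon h$. Finally, $\operatorname{Im}q\ge0$ and $q\to0$ imply $\theta\le\arg\zeta\le\theta+o(1)$. Part (a) follows.

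**Step 4: The mean resolvent.** The operators $\mathbb EG$ and $\mathbb EG^-$ commute with rotations. By Schur's lemma, they act on $\mathcal H_l$ as scalars $g_l$ and $g_l^-$.

Summing the first bound of (11) over an orthonormal basis of $\mathcal H_l$ gives

$$\mathbb E_u\|P_lM^-\psi\|^2\le CN_l\|M^-\|^2/\theta.$$

This has two consequences, both uniform in $l$. First, by (9) and (14),

$$(\lambda_l+|z|)\,|g_l-g_l^-|\lesssim\frac1{m\theta^2}\le\frac{Ch}{N\theta}\le\frac{C\varepsilon h}\theta.\tag{16}$$

Second, the variable $T_l=\phi_u^\top P_lG^-\phi_u=(P_l\psi)^\top P_lM^-\psi$ satisfies

$$\|T_l\|_{L^2}\lesssim N_l/\theta,\qquad\mathbb ET_l=N_l\lambda_lg_l^-.$$

Take the expected trace of $I+zG=GK_m$ over $\mathcal H_l$. Since $G\phi_u=G^-\phi_u/(1+\xi Q)$, and $\xi$ is independent of $(Q,T_l)$, we obtain

$$N_l(1+zg_l)=\mathbb E\frac{\xi T_l}{1+\xi Q}=b\,\mathbb ET_l-s\,\mathbb E[(Q-q)T_l]+\mathbb E\frac{\xi^3Q^2T_l}{1+\xi Q}.$$

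By part (a) and Hölder's inequality, the last two terms are $\lesssim\varepsilon hN_l/\theta$ in absolute value. Together with (16), this gives

$$|b(\lambda_l-\zeta)g_l-1|+|b(\lambda_l-\zeta)g_l^--1|\lesssim\varepsilon h/\theta.\tag{17}$$

Both $|\lambda_l-z|$ and $|\lambda_l-\zeta|$ are at least $c\lambda_k\theta$, while $|z-\zeta|\lesssim\lambda_kh$. Each of these two distances is therefore $\lesssim$ the other.

Part (b) now follows from (15), (17) and $Y^\top GY=Y^\top MY/|\lambda_k-z|$.

For part (c), insert (17) into $mq=\sum_lN_l\lambda_lg_l^-$. This gives $|mbq-\Phi(\zeta)|\lesssim\varepsilon hS/\theta$, and we apply (10). Finally,

$$\mathbb E\operatorname{tr}(K_mG)=m\,\mathbb E\frac{\xi Q}{1+\xi Q}=mbq-ms\,\mathbb E(Q-q)^2+m\,\mathbb E\frac{\xi^3Q^3}{1+\xi Q},$$

and the last two terms are $\lesssim\varepsilon mh^2$ in absolute value. ∎

## F Computation of $\Phi$ and $\beta$

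In this section, we prove Lemma B.2. Degree 1 contributes $O(\delta/N)$. For the even degrees $l=k-2j$, put

$$\ell_j=\frac{\lambda_l/\lambda_k-1}\delta,\qquad w_j=\frac{N_l\lambda_l}{N\lambda_k}.$$

The sum to be evaluated is $\sum_jw_j/(\ell_j-\omega)$.

The sequence $\ell_j$ is increasing. For $|j|\le k/4$, equation (1) gives

$$\ell_j=j+O(j^2/k),\qquad|\ell_j|\ge c|j|,\qquad w_j=1+O(|j|/k).$$

Together with the growth rates of $N_l$ and $\lambda_l$, these estimates give $\sum_{j\ne0}w_j/|\ell_j|\le C\log k$. The hypothesis on $\omega$ gives $|a|\lesssim|a-\omega|$ for every real $a$.

Let $j_0=k^{1-c/2}$, where $c\in(0,1)$ is the exponent in the hypothesis. For $0<|j|\le j_0$,

$$\Bigl|\frac{w_j}{\ell_j-\omega}-\frac1{j-\omega}\Bigr|\lesssim\frac1k,\qquad\Bigl|\frac{w_j}{\ell_j}-\frac1j\Bigr|\le\frac Ck.$$

For $|j|>j_0$, we have $w_j/(\ell_j-\omega)=(w_j/\ell_j)(1+O(|\omega|/j_0))$. Also,

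$$\sum_{|j|\le j_0}\frac1{j-\omega}=-\pi\cot\pi\omega+O(|\omega|/j_0).$$

Since the terms $1/j$ cancel in pairs, it follows that

$$\sum_j\frac{w_j}{\ell_j-\omega}=-\pi\cot\pi\omega+\sum_{j\ne0}\frac{w_j}{\ell_j}+o(1).$$

In the last sum, the terms with $|j|\le ak$ contribute $O(a)$ for small fixed $a$, by the same cancellation. The remaining terms are $\delta(N_l/N)/(1-\lambda_k/\lambda_l)$. They form a Riemann sum in $y=l/k$ with step $2/k$, dominated by a constant multiple of $\min(1,y^{-4})$. Letting first $k\to\infty$ and then $a\to0$, we find

$$\sum_{j\ne0}\frac{w_j}{\ell_j}\to(d+2)\,\mathrm{p.v.}\!\int_0^\infty\frac{y^{d-2}}{1-y^{d+2}}\,dy=\pi\cot\frac{\pi(d-1)}{d+2}=-\beta.$$

Here we used Euler's formula $\mathrm{p.v.}\int_0^\infty y^{p-1}(1-y)^{-1}dy=\pi\cot\pi p$ for $0<p<1$. ∎
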